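# A Two-Thirds Exponent for Simultaneous Finite-Rank Functional Quantile Regression without a Density Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rates for functional quantile regression are usually derived under a fixed positive lower bound on the conditional density. We determine what is attainable when that bound is small or absent. Let the covariate have rank $m\le n/\log^4n$ and log-concave scores. Suppose that the linear model holds on the target interval of quantile levels enlarged by a margin $h$, that the mean range of these quantiles is bounded, and that the density there is at least $\lambda\in[0,1]$. Up to logarithmic factors, the minimax integrated squared error of the conditional quantiles is
$$\frac{m}{n\max\{\lambda,\ (m/n)^{1/2},\ h\wedge(m/n)^{1/3}\}}+\frac1{n\max\{\lambda,\ n^{-1/2}\}}.$$
With a fixed margin and no density bound, this is $(m/n)^{2/3}+n^{-1/2}$. In the same setting, minimizing the unpenalized sum of check losses over a fine grid of levels incurs a worst-case error of at least order $(m/n)^{1/2}/\log^2n$, with or without non-crossing constraints. Our estimator uses a list of candidate fits of polynomial size, and we do not claim that it can be computed efficiently.

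*Key words and phrases:* Functional data analysis; Minimax lower bound; Non-crossing quantiles; Vanishing density.

## 1. Introduction

Consider a scalar response $Y$ and a random curve $X$ on a compact interval $\mathscr T$, related by
$$Q_Y(u\mid X)=a_0(u)+\int_{\mathscr T}X(t)\beta(t,u)\,dt.\tag{1.1}$$
We wish to estimate the conditional quantiles and the slope $\beta$ for all levels $u$ in an interval $\mathscr A=[u_L,u_U]\subset(0,1)$.

Hu et al. (2024) fit (1.1) at many levels at once. They add the check losses, smooth with bivariate splines, and forbid crossing at the observed curves. With $m$ principal components and $m$th eigenvalue $\kappa_m$, the variance term in their squared error is $\kappa_m^{-1}m/n$. Level-by-level fitting gives the same order (Kato, 2012). Both analyses assume that the conditional density is bounded away from zero. This leaves two questions. How far can the density condition be relaxed? Can the joint use of many levels then improve the rate?

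We answer both questions, up to logarithms, for covariates of finite but growing rank $m$ with log-concave scores. Write $\delta=(m/n)^{1/2}$. For the dimension-dependent part of the error, linearity at the levels within distance $h$ of $\mathscr A$ is worth as much as a density lower bound of $h\wedge\delta^{2/3}$. The benefit stops growing at $h=\delta^{2/3}$, even if (1.1) holds on all of $(0,1)$. The unpenalized sum of check losses does not obtain this benefit.

The exponent has a simple explanation. Suppose that a quantile function $G$ rises by order one over a set of levels of length $p$. A shift of level $s(X)$, of size $\delta$ in an unknown direction, cannot be recovered from the data, and it causes a squared error of order $\delta^2/p$. However, $G\{u+s(X)\}$ is linear in $X$ only to first order. Removing the nonlinear part costs Kullback–Leibler divergence of order $\delta^4/p^3$, which exceeds $\delta^2$ once $p<\delta^{2/3}$. This leads to the lower bound $\delta^{4/3}=(m/n)^{2/3}$. Most of our work goes into showing that no other configuration is harder, apart from an $n^{-1/2}$ term.

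Model (1.1) is due to Cardot et al. (2005) and extends Koenker and Bassett (1978). Hu and Cao (2026) study a locally sparse simultaneous version. Under regular densities, Belloni et al. (2019) analyze the quantile process with many regressors, and Bondell et al. (2010) show that non-crossing constraints leave the limit law unchanged. The closest work on the gain from linearity at other levels is Chen et al. (2017), who reduce the asymptotic variance in fixed dimension.

Irregular densities have been studied in other settings. Knight (1998) derives limit laws at one level in fixed dimension. Without covariates, the order $n^{-1/2}$ for the squared $L^2$ error of the empirical quantile function is classical (Bobkov and Ledoux, 2019). Schmidt-Hieber and Zamolodtchikov (2024) obtain nonparametric minimax rates without a lower bound on the conditional density. They use the $L^1$ loss, which reduces to estimating the distribution function. We know of no earlier minimax result for the squared loss in the present setting.

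Section 2 describes the estimator, and Section 3 states the upper and lower bounds. Section 4 compares them with check-loss estimators, and Section 5 discusses their scope. All proofs are in the Supplementary Materials below.

## 2. Proposed Method

### 2.1 Estimation Procedure

Splitting the data affects only constants, so we take two independent samples of size $n$, with empirical measures $P_n$ and $P_n'$. When $X$ has rank $m<n$ and its scores have a density, the observed curves almost surely span the $m$-dimensional affine space that carries $X$. Let $\mathcal L$ be the space of affine functions on that space. Norms, angles and projections in $\mathcal L$ refer to the inner product $P_n(ff')$.

For constants $K_0,\dots,K_4$ discussed in Section 2.2, set
$$\eta=K_0\delta\sqrt{\log n},\qquad \nu=h\wedge\eta^{2/3},\qquad r=\frac{\eta^2\log n}{\nu}.$$
Assume for now that $h\ge K_3\eta$. We work on the grid $\mathcal G=n^{-1}\mathbb Z$ and fix a level $\tau\in\mathcal G\cap\mathscr A$.

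**Step 1: pilot sets and anchors.** Let $\mathcal K_u$ consist of those $\ell\in\mathcal L$ for which
$$P_n1_H(1\{Y<\ell\}-u)\le\eta,\qquad P_n1_H(1\{Y\le\ell\}-u)\ge-\eta$$
for every $H=\{f>0\}$ with $f\in\mathcal L$. These sets are in the spirit of regression depth (Rousseeuw and Hubert, 1999).

Choose grid levels $u_1\in[\tau-\nu/2,\tau-\nu/4]$ and $u_2\in[\tau+\nu/4,\tau+\nu/2]$, each minimizing the diameter of $\mathcal K_u$ over its range. Pick anchors $\ell_i\in\mathcal K_{u_i}$, and put $\Lambda=\|\ell_2-\ell_1\|$.

**Step 2: a local test.** For $\ell\in\mathcal K_\tau$, let $g_1=(\ell_2-\ell)/\Lambda$, $g_2=(\ell-\ell_1)/\Lambda$ and $g=g_1+g_2$. Define
$$\psi_\ell(x,y)=g_1(\ell_1-y)_++g_2(\ell_2-y)_+-g(\ell-y)_+.$$
As a function of $y$, this is a tent that vanishes outside the range of $\ell_1(x),\ell(x),\ell_2(x)$. It involves few observations, so its mean can be estimated accurately.

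Let $\mathcal S$ be the class of sets defined by at most three inequalities of degree at most two in the values of at most ten members of $\mathcal L$. We say that $\ell$ *passes* if there are $A_1,A_2\in\mathcal L$ with $\|A_i\|\le K_1\nu$ such that
$$|P_n1_S(\psi_\ell-g_1A_1-g_2A_2)|\le K_2r\tag{2.1}$$
for every admissible $S$. Here $S\in\mathcal S$ is *admissible* if $|g_i|\le2K_1$ and $|A_i|\le2K_1\nu$ on $S$ for $i=1,2$. If $\Lambda=0$, no function passes.

**Step 3: a short list.** Let $J$ be the projection onto $\operatorname{span}(1,g)$, which does not depend on $\ell$, and put $d(\ell)=(I-J)(\ell-\ell_1)$. A passing function $\ell^\circ$ is *$\epsilon$-central* if the following holds. Whenever $\ell$ passes and
$$\|J(\ell-\ell^\circ)\|\le\epsilon,\qquad\|d(\ell)-d(\ell^\circ)\|\ge K_4\epsilon,$$
we have $d(\ell)\ne0$, and the lines spanned by $d(\ell)$ and $d(\ell)-d(\ell^\circ)$ meet at an angle of at most $\pi/9$.

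For each $\epsilon=2^{-j}\in[1/n,1]$, take a maximal $(K_4+1)\epsilon$-separated set of $\epsilon$-central functions. The list $\mathcal N_\tau$ is the union of these sets, together with one arbitrary member of $\mathcal K_\tau$. The idea of first reducing a regression problem to a short list also appears in list-decodable regression (Karmalkar et al., 2019).

**Step 4: selection.** For $\ell,\ell'\in\mathcal N_\tau$ and $w=\ell'-\ell$, say that $\ell$ *beats* $\ell'$ if
$$P_n'\Big[1\{|w|>\|w\|/2\}\operatorname{sign}(w)\big(1\{Y\le(\ell+\ell')/2\}-\tau\big)\Big]>0.\tag{2.2}$$
Two functions cannot beat each other. Following Birgé (2006), let $\hat\theta_\tau$ minimize
$$\operatorname{rad}(\ell)=\max\{\|\ell'-\ell\|:\ell'\in\mathcal N_\tau,\ \ell\text{ does not beat }\ell'\}$$
over $\mathcal N_\tau$.

Finally, set $\hat Q(u\mid x)=\hat\theta_\tau(x)$, where $\tau$ is the fitted level nearest to $u$. Let $\hat\beta(\cdot,u)$ be its slope, taken in the span of the centered curves.

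### 2.2 Tuning Parameter Selection

The constants $K_0,\dots,K_4$ are sufficiently large and are chosen in that order. The procedure uses $h$, but it needs neither the density bound nor the law of $X$.

If $h<K_3\eta$, we run it on $[u_L+K_3\eta,u_U-K_3\eta]$ with margin $K_3\eta$, and again extend by the nearest fitted level. If a required pilot set is empty or unbounded, we return zero. All the sets involved are semialgebraic in the data, so the choices can be made measurably.

## 3. Theoretical Results

Fix $\mathscr A$ and $\alpha>1$, and put $h_0=\min(u_L,1-u_U)/2$. For $h\in[0,h_0]$, write $\mathscr A_h=[u_L-h,u_U+h]$. For $\lambda\in[0,1]$, let $\mathcal P(m,h,\lambda)$ be the class of laws satisfying the following conditions. Observations are independent and identically distributed.

(B1) The principal component expansion is $X=\mu+\sum_{k=1}^m\xi_k\phi_k$. The score vector has a log-concave density, and $\kappa_k=E\xi_k^2$ lies in $[k^{-\alpha}/2,\,2k^{-\alpha}]$.

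(B2) Almost surely, (1.1) holds for all $u\in\mathscr A_h$, with $\beta(\cdot,u)\in\operatorname{span}(\phi_1,\dots,\phi_m)$. Moreover, $E\{Q_Y(u_U+h\mid X)-Q_Y(u_L-h\mid X)\}\le1$.

(B3) Almost surely, $\lambda\{Q_Y(v\mid X)-Q_Y(u\mid X)\}\le v-u$ for all $u<v$ in $\mathscr A_h$.

Finite rank is condition A6 of Hu et al. (2024), but here the rank may grow with $n$. Log-concavity covers Gaussian scores and independent uniform scores. B2 identifies the slope and fixes the scale of $Y$. B3 holds if the conditional density is at least $\lambda$ over the relevant range, and it is void when $\lambda=0$. Atoms and gaps are then allowed. No smoothness in $u$ is assumed beyond B3.

Let $\Omega=\mathscr T\times\mathscr A$, and define
$$\operatorname{ISE}(\hat Q)=\int_{\mathscr A}\!\int\{\hat Q(u\mid x)-Q_Y(u\mid x)\}^2\,dP_X(x)\,du.$$
Projecting onto $\mathcal L$ shows that any estimator with affine fits satisfies
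$$\|\hat\beta-\beta\|^2_{L^2(\Omega)}\le2m^\alpha\operatorname{ISE}(\hat Q).\tag{3.1}$$
Put
$$\lambda_*=\max\{\lambda,\ \delta,\ h\wedge\delta^{2/3}\},\qquad\mathcal R_n(p)=\frac m{np}+\frac1{n(\lambda\vee n^{-1/2})}.$$
From now on, $1\le m\le n/\log^4n$ and $n\ge n_0$. The positive constants $n_0,c,C$ depend only on $\mathscr A$ and $\alpha$, and $c,C$ may change from line to line.

**Theorem 1.** *For every law in $\mathcal P(m,h,\lambda)$, with probability at least $1-C/n$, the estimator of Section 2 satisfies*
$$\operatorname{ISE}(\hat Q)+m^{-\alpha}\|\hat\beta-\beta\|^2_{L^2(\Omega)}\le C\,\mathcal R_n(\lambda_*)\log^5n.$$

**Remark 1.** Rearranging $u\mapsto\hat Q(u\mid x)$ makes it monotone without increasing the ISE (Chernozhukov et al., 2009).

The next theorem shows that only the logarithmic factor can be improved.

**Theorem 2.** *Let $p=\lambda_*\vee\delta\sqrt{\log n}$. For all estimators $\tilde\beta$ and $\tilde Q$,*
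$$\sup_{\mathcal P(m,h,\lambda)}\Pr\big\{\|\tilde\beta-\beta\|^2_{L^2(\Omega)}\ge c\,m^\alpha\mathcal R_n(p)\big\}\ge\frac14,\qquad\sup_{\mathcal P(m,h,\lambda)}\Pr\big\{\operatorname{ISE}(\tilde Q)\ge c\,\mathcal R_n(p)\big\}\ge\frac14.$$
*If $h\ge\delta^{2/3}$, then $p=\lambda_*$. In that case the bounds also hold over the subclass in which (1.1) holds on $(0,1)$, $|Y|\le1$, and the conditional density is at most $C$.*

**Remark 2.** For fixed $\lambda>0$, the slope rate is $\kappa_m^{-1}m/n$ up to logarithms, which is the variance term of Hu et al. (2024). For $\lambda=0$, there are three regimes.

| Margin | Minimax ISE, up to logarithms |
|---|---|
| $h\le(m/n)^{1/2}$ | $(m/n)^{1/2}$ |
| $(m/n)^{1/2}\le h\le(m/n)^{1/3}$ | $m/(nh)+n^{-1/2}$ |
| $h\ge(m/n)^{1/3}$ | $(m/n)^{2/3}+n^{-1/2}$ |

If (1.1) is assumed only on $\mathscr A$, the first row applies to $\mathscr A$ itself. The last row applies to each fixed interval in its interior.

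## 4. Application to Check-Loss Estimators

Let $\rho_u(y)=y(u-1\{y<0\})$, and take equally spaced levels $u_L=\tau_1<\dots<\tau_{n_A}=u_U$. Without its spline restriction and penalties, the criterion of Hu et al. (2024) is
$$\Phi(f_1,\dots,f_{n_A})=\frac1{n_A}\sum_{j=1}^{n_A}P_n\rho_{\tau_j}(Y-f_j),\qquad f_j\in\mathcal L.$$
Let $\Phi_*$ be its minimum under the non-crossing constraints $f_j(X_i)\le f_{j+1}(X_i)$ for all $i,j$. We extend a fit to $\mathscr A$ by using the nearest level. Write $u_0=(u_L+u_U)/2$.

**Theorem 3.** *Let $X$ be Gaussian and satisfy B1. Let $Y\in\{0,1\}$ be independent of $X$, with $\Pr(Y=0)=u_0$. Suppose that $n_A\ge\delta^{-1}\log n$. With probability at least $1/2$, every fit with $\Phi\le\Phi_*+c\delta^2/\log n$ has*
$$\operatorname{ISE}\ge c\,(m/n)^{1/2}/\log^2n.$$
*This includes all constrained and all unconstrained minimizers of $\Phi$.*

**Remark 3.** This law lies in $\mathcal P(m,h_0,0)$ and has $\beta=0$. The proof shows that the error comes from a spurious fitted slope. When $m\asymp n^b$ with $0<b<1$, these estimators miss the minimax rate by a factor of at least $n^{\min\{b/2,(1-b)/6\}}$, up to logarithms. At $b=1/4$, the comparison is between $n^{-3/8}$ and $n^{-1/2}$.

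## 5. Conclusions and Discussion

Under B1–B3, modeling neighboring levels improves the minimax rate when the density may be small and the rank grows polynomially. Theorems 1 and 2 give the size of the improvement and the margin at which it stops. Theorem 3 shows that adding check losses and forbidding crossing is not enough to obtain it.

The results have several limits. They concern fully observed curves of finite rank, and a uniform smoothness or decay bound on $\beta$ could give faster rates. Theorem 3 does not cover strongly penalized fits. The dimension-dependent lower bound lets the support of $X$ vary with the slope, so it does not settle the case of known support. We also do not know whether a polynomial-time estimator attains the rate in Theorem 1.

## Supplementary Materials

### S1. Preliminaries

We write $Pf$ for the expectation over a new observation, with the sample held fixed. Put $\theta_u=Q_Y(u\mid\cdot)$ and $F(y)=\Pr(Y\le y\mid X=x)$. We use three published facts.

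(i) Affine images of log-concave laws are log-concave. A log-concave real variable $V$ satisfies $\Pr\{|V|>t(EV^2)^{1/2}\}\le Ce^{-ct}$. An isotropic log-concave density in dimension at most ten is at most $C$ everywhere, and at least $c$ on the ball of radius $1/9$ (Lovász and Vempala, 2007, Section 5).

(ii) For i.i.d. vectors in $\mathbb R^k$ with identity second moment and squared length at most $B$, the empirical second moment is within $\varepsilon\le1$ of the identity in operator norm, except with probability $2ke^{-cn\varepsilon^2/B}$ (Tropp, 2012).

(iii) Over a class of sets of VC dimension at most $V\ge1$, with probability at least $1-1/n$,
$$|P_nE-PE|\le C\{(PE\cdot V\log n/n)^{1/2}+V\log n/n\}$$
(Boucheron et al., 2005, Theorem 5.1). Sets described by a bounded number of polynomial inequalities of bounded degree in $k$ real parameters have VC dimension $O(k)$ (Goldberg and Jerrum, 1995).

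Apply (ii) to the constant and the standardized scores, on the event that all these scores are at most $C\log n$ in absolute value. By (i), this truncation is negligible, and $B\le Cm\log^2n$. Apply (iii) to Boolean combinations of at most twenty quadratic inequalities in $y$ and twenty members of $\mathcal L$. For large $K_0$, we obtain an event $\mathcal E$ of probability at least $1-C/n$ on which
$$|(P_n-P)ff'|\le o(1)\|f\|\|f'\|,\qquad|P_nE-PE|\le(\eta\sqrt{PE}+\eta^2)/4\tag{S.1}$$
for all $f,f'\in\mathcal L$ and all such sets $E$. We work on $\mathcal E$ until the end of Section S3.

By (i), (S.1) and the Paley–Zygmund inequality, every nonzero $f\in\mathcal L$ satisfies
$$P(|f|>t\|f\|)\le Ce^{-ct},\qquad P(|f|>\|f\|/2)\ge c.\tag{S.2}$$
Hence $\|f\|\le CP|f|$. Let $q(u)=P\theta_u$. True quantiles do not cross, so
$$\|\theta_v-\theta_u\|\le C\{q(v)-q(u)\}\qquad\text{for }u<v\text{ in }\mathscr A_h.\tag{S.3}$$

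Extend $q$ by constants outside $\mathscr A_h$, and put $\omega(u,t)=q(u+t)-q(u-t)$. Each point belongs to at most $2tn+1$ of the intervals $[u-t,u+t]$ with $u\in\mathcal G$. Also, $\omega(u,t)\le1\wedge(2t/\lambda)$. Thus, for $t\ge1/n$,
$$\frac1n\sum_{u\in\mathcal G}\omega(u,t)\le3t,\qquad\frac1n\sum_{u\in\mathcal G}\omega(u,t)^2\le\frac{6t^2}{\lambda\vee t}.\tag{S.4}$$

Define two nonnegative functions of $x$:
$$R_u(\ell)=\int_{\theta_u}^{\ell}\{F(y)-u\}\,dy=\int_u^{F(\ell)}(\ell-\theta_v)\,dv,$$
$$D_u(\ell)=\{F(\ell-)-u\}1\{\ell>\theta_u\}+\{u-F(\ell)\}1\{\ell<\theta_u\}.$$
The two formulas for $R_u$ agree by Fubini's theorem, and $R_u(\ell)\le|\ell-\theta_u|D_u(\ell)$.

**Lemma 1.** *Let $t_1$ be a sufficiently large constant multiple of $\eta$, and suppose that $u\pm t_1\in\mathscr A_h$. Then $\theta_u\in\mathcal K_u$, and every $\ell\in\mathcal K_u$ satisfies*
$$PD_u(\ell)\le4\eta,\qquad\|\ell-\theta_u\|\le C\omega(u,t_1),\qquad PR_u(\ell)\le C\eta\log n\,\|\ell-\theta_u\|.$$

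*Proof.* By (S.1), the averages defining $\mathcal K_u$ are within $\eta$ of their expectations. Since $F(\theta_u-)\le u\le F(\theta_u)$, we have $\theta_u\in\mathcal K_u$. Taking $H=\{\ell>\theta_u\}$ and $H=\{\ell<\theta_u\}$ gives the first bound.

Suppose that $\|\ell-\theta_u\|>C\omega(u,t_1)$ with $C$ large. By (S.2) and Markov's inequality, $|\ell-\theta_u|>\theta_{u+t_1}-\theta_{u-t_1}$ with probability at least $c$. On that set, $D_u(\ell)\ge t_1$. This contradicts the first bound when $ct_1>4\eta$.

For the last bound, split according to whether $|\ell-\theta_u|\le C\log n\,\|\ell-\theta_u\|$. Use the first bound on one part and (S.2) on the other. ∎

### S2. The Local Test and the List

Suppose that $h\ge K_3\eta$. Then $\nu\ge K_3\eta\ge4t_1$ for large $n$ and $K_3$. In Lemmas 2 and 3, generic constants do not depend on $K_3$ or $K_4$.

By (S.4), each anchor range contains a grid level with $\omega(u,t_1)\le C\eta/\nu$. Lemma 1 and the choice of $u_i$ therefore give
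$$\|\ell_i-\theta_{u_i}\|\le C\eta/\nu,\qquad PR_{u_i}(\ell_i)\le Cr.\tag{S.5}$$
Call $\tau$ *steep* if $\omega(\tau,t_1)\ge C'\eta/\nu$, where $C'$ is large compared with the constant in (S.5). For such a level, $\Lambda_0=q(u_2)-q(u_1)\ge\omega(\tau,t_1)$ dominates the anchor errors. By (S.3) and Lemma 1,
$$P(\ell_2-\ell_1)\ge\Lambda_0/2,\qquad c\Lambda_0\le\Lambda\le C\Lambda_0,\qquad\|\ell-\ell_i\|\le C\Lambda_0\quad(\ell\in\mathcal K_\tau).$$
Define $B_i=\int_\tau^{u_i}(\ell_i-\theta_v)\,dv$. This function belongs to $\mathcal L$ because the model holds at every level between $\tau$ and $u_i$. We can fix $K_1$ so that, for steep $\tau$ and $\ell\in\mathcal K_\tau$,
$$\Lambda\le C,\qquad\|g\|=1,\qquad Pg\ge c,\qquad\|g_i\|\le K_1,\qquad\|B_i\|\le K_1\nu.\tag{S.6}$$

**Lemma 2.** *If $\tau$ is steep, then $\theta_\tau$ passes. If, in addition, $\ell$ passes with witnesses $A_1,A_2$, then for every admissible $S$,*
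$$|P1_S\{gR_\tau(\ell)-\Pi\}|\le Cr,\qquad\text{where }\ \Pi=\sum_{i=1}^2g_i(B_i-A_i).\tag{S.7}$$

*Proof.* Let $\ell\in\mathcal K_\tau$. We have $\psi_\ell=\sum_ig_i\int_\ell^{\ell_i}1\{y\le t\}\,dt$ and $\sum_ig_i(\ell_i-\ell)=0$. The second formula for $R_u$ gives $R_\tau(\ell_i)=R_{u_i}(\ell_i)+B_i$. Consequently,
$$E(\psi_\ell\mid X)=\sum_ig_i\{R_{u_i}(\ell_i)+B_i\}-gR_\tau(\ell).\tag{S.8}$$

Let $f=1_S(\psi_\ell-\sum_ig_iA_i)$ with $S$ admissible. Since $|\psi_\ell|\le2\Lambda|g_1g_2|$, we have $|f|\le C$. If $\ell'\in\mathcal K_{u'}$ and $\ell''\in\mathcal K_{u''}$, the choice $H=\{\ell'<\ell''\}$ gives
$$P(\ell'<Y<\ell'')\le|u''-u'|+4\eta.$$
Thus $P(\psi_\ell\ne0)\le C\nu$, and so $P|f|\le C\nu$. Apply (S.1) to the level sets of $f$ and integrate. Since $\nu^{3/2}\le\eta$,
$$|(P_n-P)f|\le C(\eta\sqrt\nu+\eta^2)\le Cr.$$

Together with (S.5) and (S.8), this shows that
$$|P_nf+P1_S\{gR_\tau(\ell)-\Pi\}|\le Cr.$$
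For $\ell=\theta_\tau$ and $A_i=B_i$, the second term vanishes, so $\theta_\tau$ passes when $K_2$ is large. For any passing $\ell$, (2.1) now gives (S.7). ∎

The next lemma is the main step. The function $R_\tau(\ell)$ is nonnegative and vanishes where $\ell=\theta_\tau$, whereas $\Pi$ is affine in any direction along which $g_1$ and $g_2$ are constant. By (S.7), this restricts the direction of a large error.

**Lemma 3.** *If $\tau$ is steep and $\omega(\tau,r/\epsilon)\le\epsilon$, then $\theta_\tau$ is $\epsilon$-central.*

*Proof.* Suppose that a passing $\ell$ violates the definition. Write
$$\sigma=\|\ell-\theta_\tau\|\ge K_4\epsilon,\qquad s=(\ell-\theta_\tau)/\sigma,\qquad R=R_\tau(\ell).$$
Let $V=\operatorname{span}(1,g_1,g_2)=\operatorname{span}(1,g)\oplus\mathbb Rd(\ell)$. Then $|P_ns|\le\|Js\|\le1/K_4$, and
$$\operatorname{dist}(s,V)\ge\sin(\pi/9)(1-K_4^{-2})^{1/2}\ge1/4.$$

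Let $\gamma>0$ be a small constant, fixed below, and take $K_4\ge8/\gamma$. Define
$$p=\sup\big\{t\in[0,\nu/4]:\min\{q(\tau+t)-q(\tau),\ q(\tau)-q(\tau-t)\}\le\gamma\sigma/8\big\}.$$
The hypothesis gives $p\ge(r/\epsilon)\wedge(\nu/4)>0$. At $t=p/2$, one of the two increments is at most $\gamma\sigma/8$. We assume that it is the upper one, as the other case is symmetric.

*Coordinates.* Consider the span of $V$, $s$, $A_1,A_2,B_1,B_2$ and the three increments
$$\theta_{\tau+p/2}-\theta_\tau,\qquad\theta_{\tau+2p}-\theta_\tau,\qquad\theta_\tau-\theta_{\tau-2p}.\tag{S.9}$$
Choose an orthonormal basis $1,z_1,\dots,z_j$ of this span, where $j\le10$ and $z_1$ is the normalized component of $s$ orthogonal to $V$. Put $z'=(z_2,\dots,z_j)$. Then $g_1$ and $g_2$ depend only on $z'$, and
$$s=P_ns+b_1z_1+b^{\mathsf T}z',\qquad1/4\le b_1\le1,\quad|b|\le1.$$
Thus $(s,z')$ is a coordinate system, and $\Pi$ is affine in $s$ for each fixed $z'$.

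For $0<\zeta\le1$, let $T_\zeta=\{|s|\le\zeta\gamma,\ |z'|\le\gamma\}$, and write $T=T_1$. On $T$ we have $|z|\le13\gamma$. By (S.1), $z$ has mean $o(1)$ and covariance $I+o(1)$ under $P$. Moreover, every $f$ in the span satisfies $|f-Pf|\le\{13\gamma+o(1)\}\|f\|$ on $T$. By (i), (S.3) and (S.6), we can therefore fix $\gamma$ so that:

- the density of $(s,z')$ lies between $c$ and $C$ on $T$;
- $g$ and each function in (S.9) lie between half and twice their means on $T$;
- $T_\zeta$ and its intersections with $\{\Pi\ge0\}$ and $\{\Pi\le0\}$ are admissible.

*A lower bound for $R$.* The set $T\cap\{s\ge\gamma/2\}$ has probability at least $c$, and on it $\ell-\theta_{\tau+p/2}\ge\gamma\sigma/4$. Hence $D_\tau(\ell)\ge p/2$ and $R\ge p\gamma\sigma/8$ there. It follows that
$$P1_TgR\ge cp\sigma.\tag{S.10}$$
Lemma 1 also gives $p\le C\eta$, so $p<\nu/4$ when $K_3$ is large. In particular, $p\ge r/\epsilon$.

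*An upper bound for $R$.* Since $p<\nu/4$, the last two functions in (S.9) have means greater than $\gamma\sigma/8$. For $\zeta\le1/16$, it follows that $\theta_{\tau-2p}<\ell<\theta_{\tau+2p}$ on $T_\zeta$. There, $D_\tau(\ell)\le2p$ and $R\le2p\zeta\gamma\sigma$. As $PT_\zeta\le C\zeta$,
$$P1_{T_\zeta}gR\le C\zeta^2p\sigma.\tag{S.11}$$

*Comparison.* Since $gR\ge0$ on $T$, applying (S.7) to $T\cap\{\Pi\le0\}$ gives $P1_T\Pi_-\le Cr$. Let $\int$ denote Lebesgue integration in $(s,z')$. Because $\Pi$ is affine in $s$, we have $\int_T\Pi=\zeta^{-1}\int_{T_\zeta}\Pi$. The density bounds then give
$$P1_T\Pi_+\le C\int_T\Pi_+\le C\zeta^{-1}\int_{T_\zeta}\Pi_++Cr\le C\zeta^{-1}P1_{T_\zeta}\Pi_++Cr.$$
Now apply (S.7) to $T$ and to $T_\zeta\cap\{\Pi\ge0\}$. With (S.10) and (S.11), we obtain
$$cp\sigma\le C\zeta p\sigma+Cr/\zeta.$$
A small fixed $\zeta$ yields $p\sigma\le Cr$. But $p\sigma\ge K_4r$, which is a contradiction for large $K_4$. ∎

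**Lemma 4.** *For every $\tau$, $|\mathcal N_\tau|\le Cn^3$.*

*Proof.* Fix $\epsilon$. By Lemma 1, $\mathcal K_\tau$ has diameter at most $C$. Since $J$ has rank at most two, the selected functions can be divided into $C\epsilon^{-2}$ groups, within each of which the images under $J$ differ by at most $\epsilon$.

Let $d_1,\dots,d_N$ be the values of $d$ in one group, with $N\ge2$. They are $K_4\epsilon$-separated, and all the functions are central. For $i\ne j$, consider the lines spanned by
$$d_i-d_j,\qquad d_i,\qquad d_i-d_1,\qquad d_1,$$
keeping only the first two if $i=1$. Consecutive lines meet at an angle of at most $\pi/9$. Thus every difference is within $\pi/3$ of the line $\mathbb Rd_1$. The projections onto that line are $K_4\epsilon/2$-separated, so $N\le C/\epsilon$. Summing $C\epsilon^{-3}$ over the dyadic values of $\epsilon$ proves the claim. ∎

### S3. Proof of Theorem 1

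First suppose that $h\ge K_3\eta$, and write $e_\tau=\|\hat\theta_\tau-\theta_\tau\|$. Since $\hat\theta_\tau\in\mathcal K_\tau$, Lemma 1 gives $e_\tau\le C\omega(\tau,t_1)$. By (S.4),
$$\frac1n\sum_\tau e_\tau^2\le\frac{C\eta^2}{\lambda\vee\eta},\qquad\frac1n\sum_{\tau\text{ not steep}}e_\tau^2\le\frac{C\eta^2}\nu.\tag{S.12}$$

Let $\epsilon_\tau$ be the least dyadic $\epsilon\in[1/n,1]$ with $\omega(\tau,r/\epsilon)\le\epsilon$. It exists because $\omega\le1$. If $\epsilon_\tau=2\epsilon$ with $\epsilon\ge1/n$, then $\omega(\tau,r/\epsilon)>\epsilon$. By (S.4), this happens at no more than $3nr/\epsilon^2$ grid levels. Hence
$$\frac1n\sum_\tau\epsilon_\tau^2\le Cr\log n.\tag{S.13}$$

Let $\tau$ be steep. By Lemma 3 and maximality, some $\ell^*\in\mathcal N_\tau$ satisfies $\|\ell^*-\theta_\tau\|\le C\epsilon_\tau$. Let $t_2$ be a large constant multiple of $(\log n/n)^{1/2}$. For large $K_3$, we have $t_2\le h$. Consider $\ell\in\mathcal N_\tau$ with
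$$\sigma=\|\ell-\ell^*\|\ge C\log n\,\{\epsilon_\tau+\omega(\tau,t_2)\}.\tag{S.14}$$
By (S.2) and (S.3), outside a set of $x$ of probability at most $1/n$,
$$|\ell^*-\theta_\tau|+\theta_{\tau+t_2}-\theta_{\tau-t_2}\le\sigma/4.$$
For these $x$, the midpoint of $\ell$ and $\ell^*$ is above $\theta_{\tau+t_2}$ when $\ell-\ell^*>\sigma/2$. It is below $\theta_{\tau-t_2}$ when $\ell-\ell^*<-\sigma/2$. By (S.2), the statistic (2.2) for $\ell^*$ against $\ell$ therefore has conditional mean at least $ct_2-2/n$. Hoeffding's inequality shows that it is positive with probability at least $1-n^{-5}$.

By Lemma 4, with probability at least $1-C/n$, this holds for all steep $\tau$ and all such $\ell$. Then $\operatorname{rad}(\ell^*)$ is at most the right side of (S.14). One of $\ell^*$ and $\hat\theta_\tau$ fails to beat the other, so
$$\|\hat\theta_\tau-\ell^*\|\le\max\{\operatorname{rad}(\hat\theta_\tau),\operatorname{rad}(\ell^*)\}=\operatorname{rad}(\ell^*).$$
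Combining this with (S.4), (S.12) and (S.13) gives
$$\frac1n\sum_\tau e_\tau^2\le\frac{C\delta^2\log^5n}{h\wedge\delta^{2/3}}+\frac{C\log^3n}{n(\lambda\vee n^{-1/2})}.$$
The smaller of this bound and the first bound in (S.12) is at most $C\mathcal R_n(\lambda_*)\log^5n$. By (S.3), passing from the grid to $\mathscr A$ adds at most $C\int\omega(u,1/n)\,du\le C/n$. The theorem now follows from (S.1) and (3.1).

If $h<K_3\eta$, the first bound in (S.12) holds on the shortened interval. The omitted levels have measure at most $C\eta$. By Lemma 1 and (S.3), the error at each is at most $C\{1\wedge(\eta/\lambda)\}$. Thus $\operatorname{ISE}\le C\eta^2/(\lambda\vee\eta)$. This suffices because now $\lambda_*\le C(\lambda\vee\eta)$. ∎

### S4. Proof of Theorem 2

Fix orthonormal functions $\phi_k$, and let $X=\sum_{k\le m}k^{-\alpha/2}Z_k\phi_k$. Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes at $0$ and $1$ and equals one on $\mathscr A_{h_0}$.

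Let $U$ be uniform on $[0,1]$, and let $G$ be increasing. If $\varphi$ is a smooth bijection of $[0,1]$ with $\varphi'\ge1/2$, then bounding the Kullback–Leibler divergence by the chi-squared divergence gives
$$\operatorname{KL}\{G(\varphi(U))\,\|\,G(U)\}\le\int_0^1\frac{(\varphi'-1)^2}{\varphi'}\le2\int_0^1(\varphi'-1)^2.\tag{S.15}$$

For $0<p\le1$, define
$$G_p(u)=\frac1{10}\Big\{u+\arctan\frac{u-u_0}p\Big\},\qquad\Delta(u)=p+|u-u_0|.$$
On $[0,1]$, this function increases by less than $1/2$ and is bounded by $1/2$ in absolute value. It satisfies
$$\frac1{10}\le G_p'\le\frac1{5p},\qquad|G_p''|\le\frac{CG_p'}\Delta,\qquad|G_p'''|\le\frac{CG_p'}{\Delta^2},\tag{S.16}$$
and $G_p'\ge1/(20p)$ when $|u-u_0|\le p$. We bound the two terms of $\mathcal R_n(p)$ separately. Below, $c_1$ is a small constant.

**The second term.** Let $Z$ be uniform on $[-\sqrt3,\sqrt3]^m$, and put $p'=\lambda\vee n^{-1/2}$. Consider the two models
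$$Q_Y(u\mid X)=(1+Z_m/2)\,G_{p'}\{u+b\chi(u)\},\qquad b\in\{0,\ c_1n^{-1/2}\}.$$
Both satisfy B1–B3 and are linear at all levels. By (S.15), the divergence between the two samples is at most $Cc_1^2$.

On $\mathscr A\cap[u_0-p',u_0]$, the coefficients of $Z_m$ differ by at least $cc_1/(\sqrt n\,p')$. The squared distance is therefore at least $cc_1^2/(np')$ between the quantile functions, and at least $cc_1^2m^\alpha/(np')$ between the slopes. Le Cam's two-point bound proves the claim for this term. When $m<64$, this term dominates the first up to a constant, so we may now assume that $m\ge64$.

**The first term.** By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $N\ge2^{m/16}$ unit vectors $v$, supported on the coordinates $k>m/2$, with pairwise squared distances at least $1/2$.

Under hypothesis $v$, let $Z$ be standard Gaussian conditioned on $|v^{\mathsf T}Z|\le3\sqrt{\log n}$. This law is log-concave, and its covariance is $I+o(1)$. Hence B1 holds in the eigenbasis of $X$. Its divergence from the standard Gaussian law is at most $n^{-4}$. Put $s=c_1\delta\,v^{\mathsf T}Z$, so that $|s|\le3c_1p$.

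*Case 1: $p\ge\delta^{2/3}$.* Take $G=G_p$ and
$$Q_Y(u\mid X)=G(u)+s\chi(u)G'(u),\qquad0<u<1.$$
For small $c_1$, (S.16) shows that the derivative in $u$ lies between $G'/2$ and $2G'$. This is therefore a quantile function, it is linear at all levels, and it satisfies B2 and B3.

It agrees with $G$ at $0$ and $1$, so it equals $G\circ\varphi$ for an increasing bijection $\varphi$ of $[0,1]$. On $[u-2|s|,u+2|s|]$, the derivative $G'$ is within a factor of two of $G'(u)$. Hence $|\varphi(u)-u|\le2|s|$. Taylor's theorem and (S.16) give
$$\varphi-u=s\chi+O(s^2/\Delta),\qquad G'(\varphi)=G'+s\chi G''+O(G's^2/\Delta^2).$$
Consequently,
$$\varphi'=\frac{G'+s\chi G''+s\chi'G'}{G'(\varphi)}=1+O(|s|+s^2/\Delta^2).$$
By (S.15), the conditional divergence from the law of $G(U)$ is at most $C(s^2+s^4/p^3)$. Its mean is at most $Cc_1^2\delta^2$, since $p^3\ge\delta^2$.

*Case 2: $p<\delta^{2/3}$.* Here $h\le p$. Take $G(u)=\frac12e^{(u-u_U-h)/p}$ and
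$$Q_Y(u\mid X)=G\{u+\chi(u)\,p\log(1+s/p)\}.$$
On $\mathscr A_h$, this equals $(1+s/p)G=G+sG'$. Since $G\le1/2$ there, B2 and B3 hold. The inner map has derivative $1+O(|s|)$, so the mean conditional divergence from $G(U)$ is again at most $Cc_1^2\delta^2$.

*Conclusion.* In both cases, $\int_{\mathscr A}(G')^2\ge c/p$, and on $\mathscr A$ the slope is
$$\beta_v(\cdot,u)=c_1\delta\,G'(u)\sum_kk^{\alpha/2}v_k\phi_k.$$
Distinct slopes have squared distance at least $cc_1^2m^\alpha\delta^2/p$.

For the ISE, compare hypotheses $v$ and $v'$ on the intersection of their two slabs. There, both covariate laws dominate the standard Gaussian law, and the Gaussian integral of $\{(v-v')^{\mathsf T}Z\}^2$ is at least $1/4$. Hence no function $\tilde Q$ has ISE below $cc_1^2\delta^2/p$ under both hypotheses.

Take the reference law under which $Z$ is standard Gaussian and $Y=G(U)$ is independent of $Z$. The divergence of each sample law from the reference sample law is at most $n^{-3}+Cc_1^2m$, which is at most $(\log N)/4$ for small $c_1$. By Fano's inequality, every test among the $N$ hypotheses has maximal error probability at least $1/2$. This proves both bounds for the first term.

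If $h\ge\delta^{2/3}$, only Case 1 and the two-point construction are used. Their responses and densities obey the stated bounds by (S.16). ∎

### S5. Proof of Theorem 3

Let $Z$ be the standardized score vector. Put
$$\bar Z=P_nZ,\qquad\hat u=P_n(1-Y),\qquad W=P_n\{(1-Y)(Z-\bar Z)\}.$$
Given the responses, $W\sim N\{0,\hat u(1-\hat u)I/n\}$. Also, $Z_i-\bar Z$ is the sum of $(1-Y_i-\hat u)W/\{\hat u(1-\hat u)\}$ and a centered Gaussian vector that is independent of $W$ and has covariance at most $I$. Thus, with $M=3\sqrt{\log n}$, the following hold with probability at least $3/4$:
$$|\hat u-u_0|\le C\delta,\qquad c\delta\le|W|\le C\delta,\qquad\max_i|W^{\mathsf T}(Z_i-\bar Z)|\le M|W|.$$

For $f=a+b^{\mathsf T}(Z-\bar Z)$, define
$$\Gamma_u(f)=P_n\{\rho_u(Y-f)-\rho_u(Y-1\{u>\hat u\})\}.$$
For $u\le\hat u$,
$$\Gamma_u(f)=P_n\{(1-Y)f_++Y(f-1)_+-uf\}\ge P_n\{(1-Y)f_+-uf\}.\tag{S.17}$$
The right side is nonnegative if $a\le0$. Otherwise it is at least $(\hat u-u)a+b^{\mathsf T}W$. The symmetry $(Y,f,u)\mapsto(1-Y,1-f,1-u)$ handles $u>\hat u$. Hence, at every level,
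$$\Gamma_u(f)\ge-|b||W|.\tag{S.18}$$

For fixed $f$ and $u$, the right side of (S.17) has expectation $(u_0-u)Pf_++uPf_-$. By symmetrization and contraction, its largest deviation from that expectation, over $u\in\mathscr A$ and $Pf^2\le1$, has mean at most $C\delta$. The same holds after the symmetry above. Markov's inequality, homogeneity and $P|f|\ge c(Pf^2)^{1/2}$ now show that, with probability at least $3/4$,
$$\Gamma_u(f)\ge0\quad\text{for all }f\in\mathcal L\text{ and all }u\in\mathscr A\text{ with }|u-u_0|\ge C\delta.\tag{S.19}$$

Next consider the competing fit
$$f=\frac12-\frac{W^{\mathsf T}(Z-\bar Z)}{2M|W|}\qquad\text{at levels with }|u-\hat u|\le\frac{|W|}{2M},$$
with $f=0$ at lower levels and $f=1$ at higher levels. It does not cross at the observed curves. At the middle levels,
$$\Gamma_u(f)=\frac{|u-\hat u|}2-\frac{|W|}{2M}\le-\frac{|W|}{4M},$$
and elsewhere $\Gamma_u=0$. The middle levels form a fraction at least $c\delta/M$ of the grid.

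Any fit $(f_j)$ in the theorem therefore has $n_A^{-1}\sum_j\Gamma_{\tau_j}(f_j)\le-c\delta^2/\log n$. Let $b_j$ be its slope vectors. By (S.18), (S.19) and the Cauchy–Schwarz inequality,
$$\frac{c\delta^2}{\log n}\le\frac{C\delta}{n_A}\sum_{|\tau_j-u_0|\le C\delta}|b_j|\le C\delta^{3/2}\Big(\frac1{n_A}\sum_j|b_j|^2\Big)^{1/2}.$$
The true slope is zero, so $\operatorname{ISE}\ge cn_A^{-1}\sum_j|b_j|^2\ge c\delta/\log^2n$. ∎
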